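# Exact Linear Matrix Inequalities of Near-Linear Order for Two-Sided Transversal Spectral Masks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davidson, Luo and Sturm expressed a bound on a trigonometric polynomial of degree $n$ over one arc by linear matrix inequalities (LMIs) of total order $2n+1$. A spectral mask with $m$ pieces then has order proportional to $mn$, and later multiband results reduce this only when pieces share the same bound. We show that pieces with different bounds can also share their LMIs, without approximation. The mask must be two-sided, with pieces of degree at most $d$ and modulus at most one, and must satisfy a transversality condition with margin $\delta$. For piecewise constant masks it suffices that distinct levels differ by at least $\delta$. Every such mask has an exact LMI formulation of order $(d+1)(n+m)$, up to factors logarithmic in $n$, $m$ and $1/\delta$. Order $n+1$ is necessary whenever the feasible set has an interior point. In particular, for $n$ constant pieces with inverse-polynomial level spacing, the order falls from $O(n^2)$ to $O(n\log^3 n)$.

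**Keywords:** FIR filter design; spectral masks; semidefinite representations; trigonometric polynomials

## I. Introduction

A spectral mask confines the power spectrum of a finite impulse response (FIR) filter between two given curves. When the filter is parameterized by its autocorrelation, the requirement takes the form

$$L(\theta)\le p(\theta)\le U(\theta)\qquad\text{for all }\theta, \tag{1}$$

where $p$ is a real trigonometric polynomial of degree at most $n$. An *LMI formulation* of (1) consists of affine equations and LMIs, in $p$ and auxiliary variables, that are solvable precisely when (1) holds. Its *order* is the sum of the orders of its matrices.

Davidson, Luo and Sturm [1, Theorem 3] proved that nonnegativity of $p$ on an arc has an LMI formulation with two Hermitian matrices, of orders $n+1$ and $n$. On the whole circle the first matrix suffices. If $L$ and $U$ have $m$ pieces each, applying this to every piece gives order $2m(2n+1)$.

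Later work extended the single-band result to state-space systems [2] and lowered the cost of solving the resulting programs [3]. Pipeleers, Iwasaki and Hara [4] treated one inequality on a union of bands, and Jindal and Zalar [5] obtained degree bounds for operator-valued polynomials on such unions. Pieces with a common bound can therefore be merged, and a mask with $r$ different bounds has a formulation of order $O(rn+m)$ (see Lemma 5). To our knowledge this is the best earlier estimate. It gains nothing when the bounds are all different. There is also little to gain on an individual band, since nonnegative polynomials require a matrix of order $n+1$ [6].

In this paper we replace the product of $m$ and $n$ by their sum, up to logarithms. Our main result (Theorem 3) concerns two-sided masks whose pieces have degree at most $d$ and modulus at most one on the circle. We assume *$\delta$-transversality*: continued around the circle, no piece comes within $\delta$ of being tangent to a different, nonadjacent piece, or of passing through one of its ends. For such masks we construct an exact formulation of order

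$$O\Big((d+1)\big(n+m\log\tfrac2\delta\big)\,\log(2m)\,\log\tfrac{2n}{\delta}\Big). \tag{2}$$

No lower bound on the lengths of the arcs is needed. Every piecewise constant mask is transversal, and so is a generic piecewise polynomial one. Theorem 4 gives the lower bound $n+1$ when the feasible set has an interior point. For such masks (2) is optimal up to logarithms if $d$ is fixed, $m=O(n)$ and $1/\delta$ is polynomial in $n$.

We assign the pieces to $O(\log m)$ overlapping classes, using a superimposed code [7], and write the slack of each piece as a sum of one term per class. A few LMIs keep all the terms of a class nonnegative together. The difficulty is to show that no feasible $p$ is lost, since $p$ may touch the mask to high order or stay exponentially close to it over a long band. For this we adapt two classical tools: $\bar\partial$-correction, as in Hörmander [8], and Hermite's contour formula for rational interpolation [9].

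We write $\mathcal T_n$ for the real trigonometric polynomials of degree at most $n$, $\|\cdot\|_\infty$ for the maximum modulus on the circle, and $\mathrm j=\sqrt{-1}$. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\boldsymbol e_l$ is a unit coordinate vector, and $\mathbf 1$ is a vector of ones. As in [1], $\boldsymbol u(x;N)=[1,x,\dots,x^N]^{\mathrm T}$. Throughout, $n,m\ge1$, $0\le d\le n$ and $0<\delta\le1$. Constants in $O(\cdot)$ are absolute.

## II. Transformation and Subdivision of the Mask

This section splits a mask into a few groups of short, well-separated intervals of the real line. Theorem 1 records the outcome, after the necessary definitions.

A *piece* is a pair $(I,L)$, where $I$ is a closed proper arc of positive length, $L\in\mathcal T_d$ and $\|L\|_\infty\le1$. A *mask* consists of a lower and an upper list, each of at most $m$ pieces whose arcs have disjoint interiors. Its feasible set is

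$$\mathcal F=\{p\in\mathcal T_n:\ \|p\|_\infty\le1,\ \ p\ge L\text{ on }I\text{ for lower pieces }(I,L),\ \ p\le U\text{ on }I\text{ for upper pieces }(I,U)\}.$$

If both lists cover the circle, as in (1), the condition $\|p\|_\infty\le1$ is redundant.

The mask is *$\delta$-transversal* if the following holds whenever $(I,L)$ and $(\tilde I,\tilde L)$ lie in the same list, $I\cap\tilde I=\emptyset$, and $e=\tilde L-L$ is not identically zero:

$$|e|\ge\delta\ \text{ at both ends of }I,\qquad \max\{|e|,|de/d\theta|\}\ge\delta\ \text{ on }I. \tag{3}$$

For $d=0$ it suffices that distinct levels in each list differ by at least $\delta$.

Following [1], we pass to the real line. The substitution $\theta=\theta_0+2\arctan x$ identifies $\mathcal T_n$ with the functions $F(x)/(1+x^2)^n$, where $F$ is a real polynomial of degree at most $2n$. The two choices $\theta_0\in\{0,\pi\}$, with $x\in[-1,1]$, cover the circle.

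**Lemma 1:** If $p\in\mathcal T_n$ and $|\mathrm{Im}\,z|\le1/(4n)$, then $|p(z)|\le2\|p\|_\infty$.

*Proof.* Apply the maximum principle to $p(z)\big((z-\mathrm j)/(z+\mathrm j)\big)^n$ in the upper half plane. In the upper half of the strip, $|(z+\mathrm j)/(z-\mathrm j)|^n\le(1+2/(4n-1))^n<2$. The lower half follows by symmetry. **Q.E.D.**

A *group* consists of the following data:

- a number $h\in[\delta/(400n),\,1/(400n)]$ and *cells* $J_i=[x_i-h,x_i+h]\subseteq[-1,1]$, $1\le i\le k$, whose centres are at least $104h$ apart;
- sets $E_i\subseteq J_i$, made up of at most $k+m$ closed intervals or points in total;
- functions $c_1,\dots,c_r\in\mathcal T_d$, where $r\le\min\{k,m\}$, with $\|c_l\|_\infty\le1$ and $\|c_l-c_b\|_\infty\ge\delta$ for $l\ne b$;
- labels $a(i)\in\{1,\dots,r\}$.

Its constraints are

$$p\ge c_{a(i)}\ \text{ on }E_i,\qquad i=1,\dots,k. \tag{4}$$

Each group refers to one of the four functions $\pm p(\theta_0+2\arctan x)$, which we again call $p$ when discussing that group.

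**Theorem 1:** For a $\delta$-transversal mask there are $O(\log(2/\delta))$ groups, with $O(n+m\log(2/\delta))$ cells altogether, having two properties.

(a) A polynomial $p\in\mathcal T_n$ lies in $\mathcal F$ if and only if $\|p\|_\infty\le1$ and (4) holds in every group.

(b) In any group, put $\gamma=\delta h/2$. If $p\in\mathcal F$, $l\ne a(i)$ and $|p-c_l|\le\gamma$ on $[x_i-4h,x_i+4h]$, then $c_l-c_{a(i)}\ge\gamma$ on $E_i$.

*Proof.* A change of sign turns upper pieces into lower ones. Each arc meets at most two others in its list, so a list splits into three sublists of pairwise disjoint arcs. It suffices to treat one sublist and one value of $\theta_0$.

Divide $[-1,1]$ into $400n$ equal cells. Repeatedly bisect any cell that meets two or more arcs and has half-length $h>\delta/(16n)$. There are $O(\log(2/\delta))$ generations. A bisected cell contains an end of an arc, so each generation after the first has at most $8m$ cells. Discard the final cells that meet no arc.

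Consider a final cell that meets several arcs. Each of them has an end in the cell. By Bernstein's inequality, an element of $\mathcal T_n$ of norm at most 2 varies by at most $8nh\le\delta/2$ on the cell. By (3), any two distinct polynomials carried by these arcs therefore differ by at least $\delta/2$ throughout the cell. Let $c$ be the largest, and $L$ any other. If $\|p\|_\infty\le1$ and $p\ge c$ at one point of the cell, then $p-L\ge\delta/2$ there, and so $p\ge L$ on the whole cell.

Thus each final cell needs only one polynomial. Let $E_i$ be the intersection of the cell with the arcs that carry it. Form groups from the final cells of one generation whose positions in that generation's uniform grid are congruent modulo 52. Each component of $E_i$ starts at the left end of $J_i$ or at the start of an arc, which gives the count $k+m$. This proves (a).

For (b), let $x\in E_i$ lie in an arc $I$ carrying $c_{a(i)}$, and put $e=c_l-c_{a(i)}$. Since $d\theta/dx\ge1/2$ on $[x_i-4h,x_i+4h]$, we have $e\ge-\gamma$ at all points of $I$ within angular distance $h$ of $x$.

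Suppose that $e(x)<\gamma$. By (3), $|de/d\theta|\ge\delta$ at $x$. Move in the direction in which $e$ decreases. For angular distance up to $h$ we keep $-\gamma\le e<\gamma$, so by (3) we meet no end of $I$ and the slope keeps modulus at least $\delta$. At distance $h$ we obtain $e<\gamma-\delta h=-\gamma$, a contradiction. **Q.E.D.**

## III. Interpolation Relative to the Slack

We next show how to join functions given on separate cells into one rational function, with an error that is small compared with the distance from $p$ to a nearby bound. The poles will not depend on $p$. Three lemmas lead up to this statement, which is Theorem 2.

Fix a group, a number $0<\eta\le1/2$, and $p\in\mathcal T_n\setminus\{c_1,\dots,c_r\}$ with $\|p\|_\infty\le1$. Put

$$M=\eta^{-1}(h\delta)^{-(d+1)},\qquad \xi_i=(z-x_i)/h,\qquad D_i=\{z\in\mathbb C:|\xi_i|\le4\}. \tag{5}$$

We write $X\lesssim Y$ if $X\le M^CY$ for an absolute constant $C$. Each of $n$, $k$, $r$ and $400^{d+1}$ is at most $M$.

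Let $q=(1+z^2)^dp$. Let $\boldsymbol q(z)\in\mathbb C^{2d+1}$ be the coefficient vector, in powers of $x$, of the Taylor polynomial $\sum_{s=0}^{2d}q^{(s)}(z)(x-z)^s/s!$. The $z$-derivative of this polynomial is $\omega(z)(x-z)^{2d}$, where $\omega=q^{(2d+1)}/(2d)!$. Hence

$$\|\boldsymbol q'(z)\|_1=(1+|z|)^{2d}|\omega(z)|. \tag{6}$$

For constant pieces, $\boldsymbol q=p$ and $\omega=p'$.

The only poles of $\omega$ are at $\pm\mathrm j$, with order at most $n+d+1$, and $\omega$ decays at least as fast as $|z|^{-2d-2}$ at infinity. In particular, $\omega\in\mathcal T_{2n+1}$. Lemma 1 and Cauchy's estimate with radius $1/(8n)$ give $|\omega|\lesssim1$ for $|\xi_i|\le48$.

Let $\boldsymbol c_l$ be the coefficient vector of $(1+x^2)^dc_l$. Evaluating the corresponding polynomials shows that

$$\|\boldsymbol c_l-\boldsymbol c_b\|_1\ge\delta\quad(l\ne b),\qquad |p-c_l|\le4^d\|\boldsymbol q-\boldsymbol c_l\|_1\ \text{ on }D_i. \tag{7}$$

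Define, for $1\le l\le r$,

$$\Phi_l(\boldsymbol v)=\max\{0,\,1-2\|\boldsymbol v-\boldsymbol c_l\|_1/\delta\},\qquad \Phi_0(\boldsymbol v)=\min\{1,\,2\min_b\|\boldsymbol v-\boldsymbol c_b\|_1/\delta\}.$$

These $r+1$ functions are $(2/\delta)$-Lipschitz and sum to one.

**Lemma 2:** There are $\chi_0,\dots,\chi_r\in\mathcal T_{2n+1}$, with sum one, such that $|\chi_l-\Phi_l(\boldsymbol q)|\lesssim|\omega|$ on every $D_i$.

*Proof.* Fix $l\ge1$ and let $\varphi=\Phi_l(\boldsymbol q)$. If $\omega\equiv0$, then $\varphi$ is constant and we take $\chi_l=\varphi$.

Otherwise, $\varphi$ is locally Lipschitz away from $\pm\mathrm j$. By (6), $\mu=\bar\partial\varphi/\omega$ satisfies $|\mu(z)|\le(2/\delta)(1+|z|)^{2d}$ almost everywhere. Integrating with respect to area, put

$$v(z)=\frac1\pi\int_{|\zeta|\le3}\frac{\mu(\zeta)}{z-\zeta}+\frac{z^{2d+2}}\pi\int_{|\zeta|>3}\frac{\mu(\zeta)}{\zeta^{2d+2}(z-\zeta)}.$$

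Both integrals are bounded continuous functions of $z$, and $\bar\partial v=\mu$ in the sense of distributions. Also $|v|\lesssim1$ for $|z|\le2$.

By Weyl's lemma, $\chi=\varphi-\omega v$ is holomorphic away from $\pm\mathrm j$. It has poles of order at most $2n+1$ there and is bounded at infinity. Hence $\chi_l(z)=\big(\chi(z)+\overline{\chi(\bar z)}\big)/2$ lies in $\mathcal T_{2n+1}$. It obeys the required estimate, because $\varphi$ and $|\omega|$ are real and invariant under conjugation of $z$. Finally, set $\chi_0=1-\sum_{l\ge1}\chi_l$. **Q.E.D.**

In particular, $|\chi_l|\lesssim1$ on every $D_i$. We also need a special case of the minimum modulus theorem [10, Chapter I, Theorem 11].

**Proposition 1 (Cartan):** There is an absolute constant $H$ with the following property. If $g$ is holomorphic on $|\xi|\le44$, $g(0)=1$ and $|g|\le B$ there, then $|g|\ge B^{-H}$ on $|\xi|\le8$ outside a family of discs whose radii sum to at most $1/6$.

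**Lemma 3:** For each cell there are an index $l(i)\in\{1,\dots,r\}$, a circle $\Gamma_i=\{|\xi_i|=\rho_i\}$ with $3\le\rho_i\le4$, and a function $\psi_i\in\mathcal T_{2n+1}$ such that, with $f_i=p-c_{l(i)}$:

(a) if $l(i)\ne a(i)$, then $|f_i|\le\eta$ and $|\chi_{l(i)}-1|\le\eta$ on $D_i$;

(b) on $\Gamma_i$, the function $f_i$ has no zero, and $|\chi_l|\lesssim|f_i|$ for all $l\in\{0,\dots,r\}\setminus\{l(i)\}$;

(c) $|\psi_i|\lesssim1$ on $D_i$, $|\psi_i|\gtrsim1$ on $\Gamma_i$, and $|f_i\psi_i|\lesssim|f_{i'}|$ on $\Gamma_{i'}$ for every $i'$.

*Proof.* Let $\sigma=M^{-C_0}$, where the absolute constant $C_0$ is sufficiently large compared with the one in Lemma 2. If $|\omega|\le\sigma^2$ on $D_i$, then (6) gives $\|\boldsymbol q-\boldsymbol q(x_i)\|_1\le\sigma/2$ there. We distinguish three cases.

1. Suppose $|\omega|>\sigma^2$ somewhere on $D_i$. Set $l(i)=a(i)$ and $\psi_i=\omega$.
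2. Suppose $|\omega|\le\sigma^2$ on $D_i$ and $\|\boldsymbol q(x_i)-\boldsymbol c_l\|_1\le\sigma$ for some $l$. Set $l(i)=l$ and $\psi_i=\chi_l$. By (7) and Lemma 2, $|f_i|\le\eta$ and $|\chi_l-1|\le\eta$ on $D_i$.
3. Otherwise, set $l(i)=a(i)$ and $\psi_i=\chi_0$. Here $\Phi_0(\boldsymbol q)\ge\sigma$ on $D_i$, so $|\chi_0|\ge\sigma/2$ there by Lemma 2.

This proves (a).

Write $g=(1+z^2)^df_i=F/(1+z^2)^{n-d}$, where $F\not\equiv0$ and $\deg F\le2n$. Exclude the radii within $1/(12n)$ of the value of $|\xi_i|$ at a zero of $F$. In case 1, also apply Proposition 1 to a multiple of $\omega$, in the variable $\xi_i$ centred at a point of $D_i$ where $|\omega|>\sigma^2$. Exclude the radii whose circles meet an exceptional disc. Each exclusion removes measure at most $1/3$, so some $\rho_i\in[3,4]$ remains. In all three cases, $|\psi_i|\gtrsim1$ on $\Gamma_i$ and $|\psi_i|\lesssim1$ on $D_i$.

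Let $z\in\Gamma_i$ and $|z'-z|\le\varrho:=h/(48n^2)$. Factoring $F$ gives

$$|g(z')/g(z)|\le(1+1/(4n))^{2n}(1+2\varrho)^{2n}\le3.$$

Hence $|g^{(s)}(z)|/s!\le3\varrho^{-s}|g(z)|$. The Taylor polynomial of $g$ of degree $2d$ has coefficient vector $\boldsymbol q-\boldsymbol c_{l(i)}$, and $g^{(2d+1)}=(2d)!\,\omega$. Therefore

$$\|\boldsymbol q-\boldsymbol c_{l(i)}\|_1+|\omega|\lesssim|f_i|\quad\text{on }\Gamma_i. \tag{8}$$

As $\Phi_l(\boldsymbol c_{l(i)})=0$ for $l\ne l(i)$, Lemma 2 and (8) give (b).

For the last claim in (c), note that $|f_i|\le4$ on every disc, by Lemma 1. If $\psi_i$ is $\omega$, or is $\chi_l$ with $l\ne l(i')$, apply (8) or (b) on $\Gamma_{i'}$. In the remaining case $l(i)=l(i')$, so $f_i=f_{i'}$ and $|\psi_i|\lesssim1$ suffices. **Q.E.D.**

When $l(i)\ne a(i)$, the function $f_i$ may change sign on $E_i$. The next lemma supplies an analytic substitute for its modulus.

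**Lemma 4:** There is a function $\Pi_i$, holomorphic on $D_i$ and real on the real axis, with $\Pi_i\ge|f_i|$ on $J_i$ and $|\Pi_i|\le14|f_i|$ on $\Gamma_i$.

*Proof.* In the variable $\xi=\xi_i$, list the zeros of $f_i$ in $[-1,1]$ as $t_1\le t_2\le\cdots$, with multiplicity. Let $F_1$ and $F_2$ be the products of $\xi-t_s$ over odd and even $s$, respectively. Then $f_i=gF_1F_2$, where $g$ has constant sign on $J_i$. With that sign, put $\Pi_i=\pm g(F_1^2+F_2^2)/2$. Clearly $\Pi_i\ge|f_i|$ on $J_i$.

On $\Gamma_i$ we have $2\le|\xi-t_s|\le5$. Each pair of zeros thus contributes at most $(t_{2s}-t_{2s-1})/2$ to $\big|\ln|F_1/F_2|\big|$, and an unpaired zero contributes at most $\ln5$. The total is at most $1+\ln5<\ln14$. **Q.E.D.**

For a positive integer $A$, define

$$B_i=\frac1{1+(\xi_i/10)^{2A}},\qquad W_i=(\xi_i/3)^AB_i,\qquad Q=(1+x^2)^{3n+1}\prod_{i=1}^kB_i^{-1}.$$

The polynomial $Q$ is positive on $\mathbb R$ and has degree $N=6n+2+2Ak$. Let $\mathcal R$ be the space of functions $F/Q$ with $F$ real and $\deg F\le N$. Since $|\xi_i|\ge100$ on $D_{i'}$ for $i'\ne i$, direct calculation gives

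$$\begin{aligned}&|B_i|\le2\ \text{ on }D_i, &&|W_i|\ge1/2\ \text{ on }\Gamma_i,\\ &|B_i-1|\le3^{-A},\ \ |W_i|\le3^{-A}\ \text{ on }J_i,\qquad &&|B_i|\le3^{-A},\ \ |W_i|\le2\cdot3^{-A}\ \text{ on }D_{i'}.\end{aligned} \tag{9}$$

**Theorem 2:** There is an absolute constant $C_1$ such that the following holds for $A\ge C_1\ln M$. For each $i$, let $g_i$ be holomorphic on $D_i$ and real on the real axis, with $|g_i|\le\lambda|f_i|$ on $\Gamma_i$. Then some $G\in\mathcal R$ satisfies $|G-g_i|\le2^{-A}\lambda|f_i|$ on $J_i$ for every $i$.

*Proof.* Consider the Banach space of tuples $g=(g_i)$, with $g_i$ holomorphic inside $\Gamma_i$ and continuous up to it, normed by $\|g\|_*=\max_i\max_{\Gamma_i}|g_i/f_i|$.

Put $P_i=f_i\psi_iW_i\in\mathcal R$, which has no zero on $\Gamma_i$. Let $R_i$ be the sum of the principal parts of $g_i/P_i$ inside $\Gamma_i$, and put $G_i[g]=P_iR_i$. The zeros of $P_i$ cancel the poles of $R_i$, and $R_i$ vanishes at infinity. Hence $G_i[g]\in\mathcal R+\mathrm j\mathcal R$.

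The Cauchy integral

$$H_i[g](z)=\frac1{2\pi\mathrm j}\oint_{\Gamma_i}\frac{g_i(\zeta)}{P_i(\zeta)}\,\frac{d\zeta}{\zeta-z}$$

equals $g_i/P_i-R_i$ inside $\Gamma_i$ and $-R_i$ outside. By Lemma 3(c) and (9), $|H_i[g]|\lesssim\|g\|_*$ on $J_i$ and on $\Gamma_{i'}$ for $i'\ne i$. The same two estimates give

$$|G_i[g]-g_i|\lesssim3^{-A}\|g\|_*|f_i|\ \text{ on }J_i,\qquad |G_i[g]|\lesssim3^{-A}\|g\|_*|f_{i'}|\ \text{ on }\Gamma_{i'}. \tag{10}$$

For large $C_1$, the linear operator defined by $(\mathsf Lg)_{i'}=\sum_{i\ne i'}G_i[g]$ therefore has norm at most $1/2$. Solve $\tilde g+\mathsf L\tilde g=g$, so that $\|\tilde g\|_*\le2\lambda$, and put $G=\sum_iG_i[\tilde g]$. On $J_i$ we have $G-g_i=G_i[\tilde g]-\tilde g_i$. The first estimate in (10) gives the required bound when $C_1$ is large. Replacing the coefficients of the numerator of $G$ by their real parts preserves it. **Q.E.D.**

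## IV. Linear Matrix Inequality Formulation

We now construct the formulation and use Theorem 2 to prove it exact. The starting point is the matrix version of the Markov–Lukács theorem [11].

**Proposition 2 (Dette–Studden):** A real symmetric matrix polynomial of degree at most $2\kappa$ is positive semidefinite on $[0,1]$ if and only if it equals $\boldsymbol\Sigma_0+t(1-t)\boldsymbol\Sigma_1$. Here $\boldsymbol\Sigma_0$ and $\boldsymbol\Sigma_1$ are sums of terms $\boldsymbol G^{\mathrm T}\boldsymbol G$, with $\deg\boldsymbol G\le\kappa$ and $\deg\boldsymbol G\le\kappa-1$, respectively.

For $\nu\times\nu$ matrices, the Gram matrices of $\boldsymbol\Sigma_0$ and $\boldsymbol\Sigma_1$ give an LMI formulation of order $\nu(2\kappa+1)$. The next lemma transfers a union of intervals to a single interval. This device is known [4], [5], and we include a proof to fix the order.

**Lemma 5:** Nonnegativity of a real polynomial $f$ of degree at most $D$ on $\nu$ disjoint compact intervals has an LMI formulation of order at most $D+5\nu$.

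*Proof.* An isolated point costs one scalar inequality, so assume that the intervals $[\alpha_s,\beta_s]$ are nondegenerate. Put $P=\prod(x-\alpha_s)$ and $\Delta=P-\prod(x-\beta_s)$. Computing residues gives $\Delta/P=\sum w_s/(x-\alpha_s)$ with all $w_s>0$. Thus $t(x)=P/\Delta$ has degree $\nu$ and maps each interval bijectively onto $[0,1]$. Its poles are simple, and lie at infinity and at the $\nu-1$ zeros of $\Delta$.

Let $e$ be the least even integer with $e\nu\ge D$. Summing over the roots $x$ of $P-t\Delta$, define

$$\boldsymbol H(t)=\sum_xf(x)\,\Delta(x)^{-e-2}\,\boldsymbol u(x;\nu-1)\boldsymbol u(x;\nu-1)^{\mathrm T}.$$

This is linear in $f$ and rational in $t$, with no finite pole. As a function of $x$, the summand has poles only at those of $t(x)$, of order at most $e+2$. Hence $\boldsymbol H$ is a polynomial of degree at most $e+2$.

For $t\in[0,1]$ the $\nu$ vectors $\boldsymbol u(x;\nu-1)$ are independent. So $\boldsymbol H(t)\succeq0$ precisely when $f\ge0$ at all $\nu$ roots. Proposition 2 gives order $\nu(e+3)\le D+5\nu$. **Q.E.D.**

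Imposing $|S|$ separate inequalities would multiply this order by $|S|$. We avoid that by using a paraboloid inscribed in the orthant. For a finite nonempty set $S$ and $0<\tau\le1$, let

$$\mathcal E_S=\{\boldsymbol v\in\mathbb R^S:\ \|\boldsymbol v-\bar v\mathbf 1\|^2\le2\tau\bar v-\tau^2(1-1/|S|)\},$$

where $\bar v$ is the mean of the entries of $\boldsymbol v$.

**Lemma 6:**

(a) Every vector in $\mathcal E_S$ is nonnegative.

(b) If $l\in S$, $0\le t\le2$ and $\|\boldsymbol\varepsilon\|\le\tau t/2$, then $\tau(\mathbf 1-\boldsymbol e_l)+t\mathbf 1+\boldsymbol\varepsilon\in\mathcal E_S$.

(c) If $t\ge3\tau$ and $\|\boldsymbol\varepsilon\|\le\tau$, then $t\mathbf 1+\boldsymbol\varepsilon\in\mathcal E_S$.

(d) For $\boldsymbol v\in\mathcal R^S$, the condition that $\boldsymbol v(x)\in\mathcal E_S$ on $\nu$ disjoint compact intervals has an LMI formulation of order at most $3N+1+|S|+5\nu$.

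*Proof.* Under the substitution $\boldsymbol v=\tau(\mathbf 1-\boldsymbol e_l)+\boldsymbol w$, the defining inequality becomes

$$\|\boldsymbol w-\bar w\mathbf 1\|^2\le2\tau w_l=2\tau v_l.$$

This gives (a). In (b), the left side is at most $\tau^2t^2/4\le\tau t$ and the right side is at least $\tau t$. In (c), the two sides of the original inequality are at most $\tau^2$ and at least $3\tau^2$, respectively.

For (d), write $Q(\boldsymbol v-\bar v\mathbf 1)=\boldsymbol Y^{\mathrm T}\boldsymbol u$, where $\boldsymbol u=\boldsymbol u(x;N)$ and $\boldsymbol Y$ is linear in $\boldsymbol v$. The condition holds if and only if some symmetric $\boldsymbol X$ satisfies

$$\begin{bmatrix}\boldsymbol X&\boldsymbol Y\\ \boldsymbol Y^{\mathrm T}&\boldsymbol I\end{bmatrix}\succeq0,\qquad Q^2\big(2\tau\bar v-\tau^2(1-1/|S|)\big)-\boldsymbol u^{\mathrm T}\boldsymbol X\boldsymbol u\ge0\ \text{ on the intervals}.$$

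Indeed, the LMI says that $\boldsymbol X\succeq\boldsymbol Y\boldsymbol Y^{\mathrm T}$, and equality is allowed. Apply Lemma 5 with $D=2N$ to the second condition. **Q.E.D.**

The classes come from a superimposed code [7], for which we recall the standard random construction.

**Lemma 7:** There is a family $\mathcal C$ of $T\le20\ln r+2$ nonempty sets covering $\{1,\dots,r\}$ with the following property. Whenever $b\notin\{a,l\}$, some $S(b;a,l)\in\mathcal C$ contains $b$ but neither $a$ nor $l$. The case $a=l$ is included.

*Proof.* For $r=1$ take the single set $\{1\}$. For $r\ge2$, choose $\lceil20\ln r\rceil$ sets, including each element independently with probability $1/3$. Some triple fails with probability at most $r^3(23/27)^{20\ln r}<1$. Discard empty and repeated sets. **Q.E.D.**

Fix a group from Theorem 1, and set

$$\tau=\frac\gamma{6T},\qquad\eta=\frac\tau{14Tr},\qquad A=\lceil C_2\ln M\rceil, \tag{11}$$

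where $M$ is given by (5) and $C_2$ is a sufficiently large absolute constant. The auxiliary variable $\boldsymbol y$ has one block $\boldsymbol y_S=(y_{S,b})_{b\in S}\in\mathcal R^S$ for each $S\in\mathcal C$. We impose

$$\sum_{S\ni b}y_{S,b}=p-c_b\quad\text{identically, for }b=1,\dots,r, \tag{12}$$

$$\boldsymbol y_S(x)\in\mathcal E_S\quad\text{for all }S\in\mathcal C\text{ and }x\in\bigcup_{i:\,a(i)\in S}E_i. \tag{13}$$

The space $\mathcal R$ and the sets in (13) depend only on $n$ and the mask.

**Lemma 8:** Conditions (12) and (13) imply (4). Conversely, they are solvable for every $p\in\mathcal F$.

*Proof.* If $x\in E_i$, then each term of (12) with $b=a(i)$ is nonnegative at $x$, by (13) and Lemma 6(a). This gives (4).

For the converse, let $p\in\mathcal F$. Assume first that $p\notin\{c_1,\dots,c_r\}$, and use the notation of Section III. We build a solution for each cell, join these solutions, and check (13).

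*Step 1: local solutions.* Let $T_a$ count the sets of $\mathcal C$ containing $a$, and $T_{al}$ those containing both $a$ and $l$. Lemma 7 gives $T_{al}<T_a$ for $a\ne l$. Let $\mathcal V$ be the space of vectors satisfying (12) with zero right sides.

To *complete* a vector with respect to $(a,l)$ means to reset, for every $b\notin\{a,l\}$, its entry $(S(b;a,l),b)$ so that equation $b$ of (12) holds. This changes no block whose set contains $a$ or $l$.

Define $\boldsymbol z^{(l)}$ by taking the blocks

$$\tau(\mathbf 1-\boldsymbol e_l)+T_l^{-1}(p-c_l)\mathbf 1\quad\text{if }l\in S,\qquad\boldsymbol0\quad\text{otherwise},$$

and completing with respect to $(l,l)$. It satisfies (12). Put $\boldsymbol z^{(0)}=\boldsymbol z^{(1)}$.

For a cell $i$, write $a=a(i)$ and $l=l(i)$. If $l=a$, let $\boldsymbol y^{(i)}=\boldsymbol z^{(a)}$ and $\boldsymbol w^{(i)}=\boldsymbol0$. If $l\ne a$, put $S_0=S(l;a,a)$ and

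$$s_i=\frac{c_l-c_a+f_i-T_{al}(\tau+\Pi_i)}{T_a-T_{al}}.$$

Then define $\boldsymbol y^{(i)}$ by taking the blocks

$$\begin{cases}\tau(\mathbf 1-\boldsymbol e_l)+\Pi_i\mathbf 1,&l\in S,\ S\ne S_0,\\ \tau(\mathbf 1-\boldsymbol e_l)+\big(f_i-(T_l-1)\Pi_i\big)\mathbf 1,&S=S_0,\\ s_i\mathbf 1,&a\in S,\ l\notin S,\\ \boldsymbol0,&\text{otherwise},\end{cases}$$

and completing with respect to $(a,l)$. Equations $l$ and $a$ of (12) hold by construction, so all of (12) holds.

In this second case, substitute $p=c_l+f_i$. Then $\boldsymbol y^{(i)}$ and $\boldsymbol z^{(l)}$ are affine in the symbols $f_i,\Pi_i$, and satisfy (12) identically in these symbols. Consequently

$$\boldsymbol y^{(i)}-\boldsymbol z^{(l)}=\boldsymbol w^{(i)}+f_i\boldsymbol\alpha+\Pi_i\boldsymbol\beta, \tag{14}$$

where $\boldsymbol\alpha,\boldsymbol\beta$ are constant vectors of norm $\lesssim1$. The function $\boldsymbol w^{(i)}$ takes values in $\mathcal V$, and its entries lie in $\mathcal T_d$ and have norm at most $6T$. *Its blocks with $l(i)\in S$ are zero.*

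*Step 2: joining the solutions.* The vector

$$\hat{\boldsymbol y}=\sum_{b=0}^r\chi_b\boldsymbol z^{(b)}+\sum_{i'=1}^k\chi_{l(i')}B_{i'}\boldsymbol w^{(i')}$$

has entries in $\mathcal R$ and satisfies (12). For each cell $i$, again with $l=l(i)$, put

$$\boldsymbol n^{(i)}=\sum_{i':\,l(i')=l}\chi_lB_{i'}\boldsymbol w^{(i')}-\boldsymbol w^{(i)},\qquad\boldsymbol g_i=\boldsymbol y^{(i)}+\boldsymbol n^{(i)}-\hat{\boldsymbol y}.$$

The blocks of $\boldsymbol n^{(i)}$ with $l\in S$ vanish. The function $\boldsymbol g_i$ is holomorphic on $D_i$ and satisfies the equations of $\mathcal V$. As $\sum_b\chi_b=1$,

$$\boldsymbol g_i=\big(\boldsymbol y^{(i)}-\boldsymbol z^{(l)}-\boldsymbol w^{(i)}\big)+\sum_{b\ne l}\chi_b\big(\boldsymbol z^{(l)}-\boldsymbol z^{(b)}\big)-\sum_{i':\,l(i')\ne l}\chi_{l(i')}B_{i'}\boldsymbol w^{(i')}.$$

The first term is zero or is controlled by (14) and Lemma 4. The others are controlled by Lemmas 1 and 3(b) and by (9). Thus $\|\boldsymbol g_i\|\lesssim|f_i|$ on $\Gamma_i$, with a constant independent of $A$.

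Apply Theorem 2 to each coordinate in a real orthonormal basis of $\mathcal V$, and add the resulting $\mathcal V$-valued function to $\hat{\boldsymbol y}$. For large $C_2$ we obtain a solution $\boldsymbol y$ of (12), with entries in $\mathcal R$, such that

$$\boldsymbol y=\boldsymbol y^{(i)}+\boldsymbol n^{(i)}+\boldsymbol\varepsilon,\qquad\|\boldsymbol\varepsilon\|\le\eta|f_i|\quad\text{on }J_i. \tag{15}$$

We also take $C_2$ large enough that $2k\,3^{-A}\le\eta$.

*Step 3: verification of (13).* Let $x\in E_i$, $a=a(i)\in S$ and $l=l(i)$. If $l=a$, then $0\le f_i(x)\le2$. If $l\ne a$, then Lemmas 3(a) and 4 and the maximum principle give $|f_i(x)|\le\Pi_i(x)\le14\eta$.

Suppose that $l\in S$. By (15),

$$\boldsymbol y_S(x)=\tau(\mathbf 1-\boldsymbol e_l)+t\mathbf 1+\boldsymbol\varepsilon_S.$$

Here $t=f_i(x)/T_a$ if $l=a$. If $l\ne a$, then $t=\Pi_i(x)$, because $a\notin S_0$. In both cases $|f_i(x)|/T\le t\le2$. Hence $\|\boldsymbol\varepsilon_S\|\le\eta Tt\le\tau t/2$, and Lemma 6(b) applies.

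Suppose that $l\notin S$, so that $l\ne a$. Since $|f_i|\le\eta\le\gamma$ on $D_i$, Theorem 1(b) gives $c_l(x)-c_a(x)\ge\gamma=6T\tau$. Using $14\eta\le\tau$, we find

$$s_i(x)\ge(6T\tau-\tau-2T\tau)/T\ge3\tau.$$

By (9), (15) and Lemma 3(a),

$$\|\boldsymbol y_S(x)-s_i(x)\mathbf 1\|\le6Tr\,(\eta+2k\,3^{-A})+\eta\le13Tr\eta\le\tau.$$

Lemma 6(c) applies, and (13) is proved.

It remains to treat $p=c_l$ for some $l$. Take $l(i)=l$ and $f_i=\Pi_i=0$ for all $i$, with $\chi_l=1$ and the other $\chi_b$ zero. Then every $\boldsymbol g_i$ vanishes, so $\boldsymbol y=\hat{\boldsymbol y}$ satisfies (15) with $\boldsymbol\varepsilon=\boldsymbol0$. Step 3 is unchanged. **Q.E.D.**

We can now state the main result.

**Theorem 3:** Consider a $\delta$-transversal mask, as defined in Section II, with at most $m$ lower and $m$ upper pieces, each of degree at most $d\le n$ and norm at most one. Its feasible set $\mathcal F\subseteq\{p\in\mathcal T_n:\|p\|_\infty\le1\}$ has an exact LMI formulation of order

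$$O\Big((d+1)\big(n+m\log\tfrac2\delta\big)\,\log(2m)\,\log\tfrac{2n}\delta\Big).$$

*Proof.* Impose $1\pm p\ge0$ by [1, Theorem 3], at order $2n+2$. Impose (12) and (13) for every group. By Theorem 1(a) and Lemma 8, this system is solvable if and only if $p\in\mathcal F$.

Equations (12) are affine in the coefficients. By Lemma 6(d), conditions (13) for a group with $k$ cells have order at most

$$T\big(3N+1+r+5(k+m)\big)=O\big((n+m+Ak)\log(2m)\big).$$

From (5), (11) and $h\ge\delta/(400n)$ we get $A=O((d+1)\log(2n/\delta))$. There are $O(\log(2/\delta))$ groups, and their values of $k$ sum to $O(n+m\log(2/\delta))$. Adding the orders proves the bound. **Q.E.D.**

The dependence on $n$ is optimal up to the logarithm. We show this with the known method of chains of faces [12], [13].

**Theorem 4:** If the feasible set $\mathcal F$ of a mask has nonempty interior in $\mathcal T_n$, then every LMI formulation of $\mathcal F$ has order at least $n+1$.

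*Proof.* We claim that each face $\mathcal G$ of dimension $s\ge1$ has a nonempty proper face of dimension at least $s-2$.

Each constraint reads $\ell(p)\ge0$ on a set $I$, where $\ell(p)$ is $p-L$, $U-p$ or $1\pm p$, and $I$ is an arc or the circle. Take $p_0$ in the relative interior of $\mathcal G$. Every $p\in\mathcal G$ satisfies $0\le\ell(p)\le C\ell(p_0)$ on $I$ for some $C$. In particular $\ell(p_0)\not\equiv0$, since otherwise $\mathcal G$ would be a point. For $p$ in the affine hull of $\mathcal G$, the quotient $\ell(p)/\ell(p_0)$ therefore extends continuously to $I$. It is affine in $p$.

Within this affine hull, $\mathcal G$ is the set on which all the quotients are nonnegative. By compactness, at each relative boundary point some quotient vanishes at some $\theta\in I$. For fixed $\ell$ and $\theta$ this condition defines a proper face. The relative boundary has dimension $s-1$ and is covered by finitely many semialgebraic one-parameter families of these faces. The claim follows by counting dimensions.

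Since $\dim\mathcal F=2n+1$, there is a strict chain of $n+2$ nonempty faces. Their preimages form a strict chain of faces of the solution set of the formulation. Along such a chain the maximal rank of the block diagonal LMI matrix strictly increases. Its order is thus at least $n+1$. **Q.E.D.**

## V. Applications

We illustrate Theorem 3 on the two types of mask considered in [1]. In both, a relative mask $\zeta L\le p\le\zeta U$ with variable $\zeta>0$ is obtained by multiplying all constant terms of the formulation by $\zeta$.

### A. Piecewise Constant Masks

**Example 1:** Let $p$ be the power spectrum of a filter of length $n+1$. Alternatively, let $p(\pi\sin\phi)$ be the beam pattern of a linear array of $n+1$ elements at half-wavelength spacing. Suppose that each nonzero mask level lies between $-D$ dB and $0$ dB, on a grid of spacing $\epsilon\le1$ dB. Distinct levels then differ by at least $\delta=10^{-D/10}\epsilon/5$.

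For fixed $D$, $\epsilon=1/n$ and $m=n$, Theorem 3 gives order at most a constant times $n\log^3(2n)$, wherever the band edges lie. If the upper levels are all different, both the piece-by-piece formulation and the merging of equal levels have order proportional to $n^2$. $\square$

### B. Piecewise Trigonometric Polynomial Masks

Condition (3) places no restriction on adjacent pieces, so continuous roll-off junctions are allowed. It also holds generically, with a margin that is not too small.

**Example 2:** Take any mask whose pieces have norm at most $1-\epsilon$. Add to each piece an independent constant, uniformly distributed on $[0,\epsilon]$.

For one ordered pair of pieces, the set $\{|de/d\theta|<\delta\}$ has at most $4d+1$ components, whose images under $e$ have total length at most $2\pi\delta$. The constants $s$ for which $e+s$ violates (3) therefore have measure at most

$$2\pi\delta+2(4d+1)\delta+4\delta\le(8d+13)\delta.$$

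There are at most $2m^2$ ordered pairs. With probability at least $1/2$, the shifted mask is thus $\delta$-transversal for $\delta=\epsilon/(4m^2(8d+13))$. Theorem 3 then represents the shifted mask exactly, with an order that is polylogarithmic in $1/\epsilon$. $\square$

## VI. Concluding Remarks

For two-sided transversal masks, an exact formulation does not need a separate matrix of order $n$ for each distinct bound. Up to logarithms, the order is $(d+1)(n+m)$.

The gain is asymptotic. Our constants are large, so the formulation of [1] remains preferable for masks with few pieces, and we make no claim about running time or numerical conditioning. The proof uses both the bound $\|p\|_\infty\le1$ and the margin $\delta$. We do not know whether near-linear order is possible for one-sided constraints with unbounded $p$, or with no dependence on $\delta$.

## References

[1] T. N. Davidson, Z.-Q. Luo, and J. F. Sturm, "Linear matrix inequality formulation of spectral mask constraints with applications to FIR filter design", *IEEE Trans. Signal Processing*, vol. 50, no. 11, pp. 2702–2715, 2002.

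[2] T. Iwasaki and S. Hara, "Generalized KYP lemma: Unified frequency domain inequalities with design applications", *IEEE Trans. Automat. Control*, vol. 50, pp. 41–59, 2005.

[3] T. Roh and L. Vandenberghe, "Discrete transforms, semidefinite programming, and sum-of-squares representations of nonnegative polynomials", *SIAM J. Optim.*, vol. 16, pp. 939–964, 2006.

[4] G. Pipeleers, T. Iwasaki, and S. Hara, "Generalizing the KYP lemma to multiple frequency intervals", *SIAM J. Control Optim.*, vol. 52, pp. 3618–3638, 2014.

[5] A. Jindal and A. Zalar, "Operator Fejér–Riesz theorems with gaps and degree bounds", arXiv:2611.02967, 2026.

[6] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization", *SIAM J. Appl. Algebra Geom.*, vol. 3, pp. 128–151, 2019.

[7] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes", *IEEE Trans. Inform. Theory*, vol. 10, pp. 363–377, 1964.

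[8] L. Hörmander, "Generators for some rings of analytic functions", *Bull. Amer. Math. Soc.*, vol. 73, pp. 943–949, 1967.

[9] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, Amer. Math. Soc., 1935.

[10] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, Amer. Math. Soc., revised edition, 1980.

[11] H. Dette and W. J. Studden, "Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$", *Linear Algebra Appl.*, vol. 345, pp. 169–193, 2002.

[12] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson, and R. R. Thomas, "Lifting for simplicity: Concise descriptions of convex sets", arXiv:2002.09788, 2020.

[13] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces", arXiv:1902.06401, 2019.
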